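# Lower bounds for canonical proof search in full intuitionistic propositional logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coinductive proof search decides whether a sequent of the polarized system $\mathsf{LJP}$ has finitely many inhabitants, and full embeddings carry this decision over to other focused systems. A further goal of the approach is to treat systems whose inhabitants are canonical. We prove two lower bounds for this goal, taking "canonical" to mean one inhabitant per $\beta\eta$-class. First, with disjunction and absurdity, it is NEXPTIME-hard to distinguish sequents with infinitely many classes from sequents with exactly one. Uniqueness and finiteness modulo $\beta\eta$ are thus coNEXPTIME-hard, whereas finiteness in $\mathsf{LJP}$ is in PSPACE. Second, even without absurdity, there is a sequent of size $O(n)$ that has one class when fewer than $2^n$ copies of an atomic hypothesis are added, and infinitely many otherwise. In particular, keeping two copies of each hypothesis does not suffice to test uniqueness. It follows that no full embedding of a canonical system into $\mathsf{LJP}$ preserves inessential extensions of contexts, and that none is computable in polynomial time unless PSPACE = NEXPTIME.

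## 1 Introduction and Motivation

In coinductive proof search, the search space of a sequent is represented by a single term, and questions about the sequent are decided by recursion on a finitary version of that term. Espírito Santo, Matthes and Pinto [5] develop the method for $\mathsf{LJP}$, a focused calculus for polarized intuitionistic logic. Among other things, they decide whether a sequent has finitely many inhabitants. They transfer this result to $\mathsf{LJT}$ and $\mathsf{LJQ}$ along *full embeddings*, which are translations inducing a bijection on the inhabitants of each sequent. The finitary term closes a loop whenever a sequent recurs up to *inessential extension*, that is, up to further copies of hypotheses already present.

These systems count many redundant proofs. By the infinity-or-nothing property of [5], the sequent $x:b\vee c\vdash b\vee c$ has infinitely many inhabitants in both $\mathsf{LJT}$ and $\mathsf{LJQ}$, although all are $\beta\eta$-equal. The final section of [5] therefore proposes to move to tighter systems, ideally ones with only canonical inhabitants. We ask how much of the method can survive this move.

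Write $N(\sigma)$ for the number of $\beta\eta$-classes of inhabitants of $\sigma$. Our results are as follows.

- **Complexity (Theorem 4.2).** For sequents built with $\supset$ and $\vee$ from atoms and negated atoms, it is NEXPTIME-hard to distinguish $N(\sigma)=\infty$ from $N(\sigma)=1$.
- **Copies (Theorem 4.1).** For sequents built with $\supset$ and $\vee$ from atoms alone, exponentially many copies of a hypothesis may be needed before $N$ jumps from $1$ to $\infty$.
- **Embeddings (Corollary 5.1).** No reduction of finiteness modulo $\beta\eta$ to finiteness in $\mathsf{LJP}$ preserves inessential extensions. For the language with $\bot$, none runs in polynomial time unless PSPACE = NEXPTIME.

The source of both bounds is visible in the sequent
$$x_1:a,\ \dots,\ x_m:a,\quad f:a\supset b_1\vee b_2\vee b_3,\quad h:b_1\supset b_2\supset b_3\supset e\supset e,\quad d:e\ \vdash\ e .$$
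To apply $h$, a term must observe three different outcomes of $f$. Equal arguments give equal outcomes, so this requires three different arguments, and hence $m\ge3$. A disjunction can thus test whether another formula has several distinct proofs. We arrange such tests in a binary tree with $2^n$ leaves, described by $O(n)$ hypotheses. The two bounds come from two ways of making the leaves share information.

**Comparison with earlier work.** For implication alone, inhabitation and finiteness are PSPACE-complete [13, 7]. We know of no earlier lower bound beyond PSPACE-hardness for uniqueness or finiteness modulo $\beta\eta$.

The closest work is that of Scherer and Rémy [11], who give an algorithm for uniqueness with sums and without $\bot$. To ensure termination, their search keeps at most two variables of each type, following the two-or-more approximation of [9]. Theorem 4.1 with $n=2$ shows that this truncation does not preserve uniqueness modulo $\beta\eta$. With $n$ arbitrary, it shows that no subexponential bound can replace the number two. This concerns the truncation only and does not refute decidability.

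**Plan of the paper.** Section 2 recalls $\beta\eta$-equality and sets up reasoning under case analyses. Section 3 builds the tree of tests. Section 4 proves the two bounds, Section 5 applies them to $\mathsf{LJP}$, and Section 6 concludes.

## 2 Background on $\beta\eta$-equality with disjunction and absurdity

**Formulas and terms.** Formulas are given by
$$A,B::=a\mid\bot\mid A\supset B\mid A\wedge B\mid A\vee B ,$$
and $\neg A$ abbreviates $A\supset\bot$. Implication associates to the right and binds more weakly than disjunction. The size of a sequent is its number of occurrences of atoms and connectives. Terms are those of the simply typed $\lambda$-calculus with pairs, projections $\mathsf{pr}_b$, injections $\mathsf{in}_b$ ($b\in\{0,1\}$), case analysis and $\mathsf{abort}$.

**Equality.** The congruence $=_{\beta\eta}$ is generated by the $\beta$-rules, the $\eta$-rules for $\supset$ and $\wedge$, and the well-typed instances of
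$$u[t/z]=\mathsf{case}(t;\ y.\,u[\mathsf{in}_0y/z];\ y'.\,u[\mathsf{in}_1y'/z]),\tag{$\eta_\vee$}$$
$$u=\mathsf{abort}(t)\qquad(t:\bot).\tag{$\eta_\bot$}$$
This is equality in the free bicartesian closed category; see [10]. By $(\eta_\bot)$ and the $\eta$-rule for $\supset$, any two terms of type $\neg A$ are equal.

An *interpretation* assigns finite sets to atoms and elements to free variables. It reads $\bot,\supset,\wedge,\vee$ as the empty set, function space, product and disjoint union. Equal terms have equal denotations.

**Normal terms.** Every term is $\beta\eta$-equal to a *normal* term $t$ of the grammar
$$\begin{array}{lrcl}
\text{(neutrals)}&\nu&::=&y\mid \nu\,v\mid \mathsf{pr}_b\,\nu\\
\text{(values)}&v&::=&\nu\ \text{(of atomic type)}\mid \mathsf{in}_b\,v\mid\langle v,v'\rangle\mid\lambda y.t\\
\text{(normal terms)}&t&::=&v\mid\mathsf{case}(\nu;\,y.t;\,y'.t')\mid\mathsf{abort}(\nu).
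\end{array}$$
This is standard [3]: normalize, $\eta$-expand, and move each $\mathsf{case}$ and $\mathsf{abort}$ out of arguments, injections and pairs. We use no uniqueness property of normal terms and no completeness theorem for interpretations.

**Paths.** We need to reason inside a branch of a case analysis. The following device is a variant of the constrained environments of Fiore and Simpson [6].

**Definition 2.1.** Fix a context $\Delta$. A *path* $\Xi$ is a finite list of entries, each binding a fresh variable $y$. An entry is either a *declaration* $y:A$ or a *decision* $t\triangleright\mathsf{in}_b\,y$. In a decision, $t:A_0\vee A_1$ is a term over $\Delta$ and the earlier entries, and $y$ has type $A_b$. An *extension* of $\Xi$ appends zero or more entries.

Let $K$ be a term over $\Delta$ with one hole, such that no binder above the hole rebinds a variable in scope. We say that $K$ *follows* $\Xi$ if the binders above the hole include, in order:

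- a $\lambda y$ for each declaration $y:A$;
- branch $b$ of a case analysis of $t$, binding $y$, for each decision $t\triangleright\mathsf{in}_b\,y$.

For terms $u,u'$ of the same type over $\Delta$ and $\Xi$, write $u\equiv_\Xi u'$ if $K[u]=_{\beta\eta}K[u']$ for every $K$ that follows $\Xi$ and has a hole of that type.

**Lemma 2.1.**

1. $\equiv_\Xi$ is a congruence containing $=_{\beta\eta}$. Its equations persist in extensions of $\Xi$. For the empty path it is $=_{\beta\eta}$.
2. If $\Xi$ contains $t\triangleright\mathsf{in}_b\,y$, then $t\equiv_\Xi\mathsf{in}_b\,y$.
3. If terms $u,u'$ over $\Xi$ are equivalent over both $(\Xi,\,t\triangleright\mathsf{in}_0y)$ and $(\Xi,\,t\triangleright\mathsf{in}_1y')$, then $u\equiv_\Xi u'$.
4. If $u\equiv_{\Xi,\,y:A}u'$, then $\lambda y.u\equiv_\Xi\lambda y.u'$.

*Proof.* (1) A term that follows an extension of $\Xi$ follows $\Xi$. If $K$ follows $\Xi$, so does $K[K']$ for any $K'$ with one hole. The hole itself follows the empty path.

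(2) Let $b=0$, the other case being symmetric. Any $K$ following $\Xi$ has a subterm $\mathsf{case}(t;y.K';y'.u)$ with the hole in $K'$. Applying $(\eta_\vee)$ to $\mathsf{case}(z;y.K'[z];y'.u)$ and $\beta$-reducing gives
$$\mathsf{case}(t;\,y.K'[t];\,y'.u)=_{\beta\eta}\mathsf{case}(t;\,y.K'[\mathsf{in}_0y];\,y'.u).$$

(3) We have $K[u]=_{\beta\eta}K[\mathsf{case}(t;y.u;y'.u)]$. The hypotheses let us replace $u$ by $u'$ in one branch after the other. Then $(\eta_\vee)$ removes the case analysis.

(4) If $K$ follows $\Xi$, then $K[\lambda y.[\,]]$ follows $(\Xi,\,y:A)$. ∎

**Definition 2.2.** A path is *dead* if, over each of its extensions, any two terms of the same type are equivalent. Otherwise it is *live*.

Let $\mathsf{tt}$ and $\mathsf{ff}$ be the two injections of the identity into $\mathbb B:=(a\supset a)\vee(a\supset a)$.

**Lemma 2.2.**

1. If $\mathsf{in}_0u\equiv_\Xi\mathsf{in}_1u'$, or if some term over $\Xi$ has type $\bot$, then $\Xi$ is dead. If $\mathsf{in}_bu\equiv_\Xi\mathsf{in}_bu'$, then $u\equiv_\Xi u'$.
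2. Given a term of disjunctive type over a live path, some live extension decides it.
3. If $(\Xi,\,y:A)$ is dead, so is every extension of $\Xi$ that binds a variable of type $A$.

*Proof.* (1) Suppose $\mathsf{in}_0u\equiv_\Xi\mathsf{in}_1u'$. Given $t,t'$ over an extension, put both sides into $\mathsf{case}([\,];y.t;y'.t')$ with $y,y'$ fresh, obtaining $t\equiv t'$. For a term of type $\bot$, use $(\eta_\bot)$. For injectivity with $b=0$, use $\mathsf{case}([\,];y.y;y'.u)$, and argue symmetrically for $b=1$.

In particular, $\Xi$ is dead iff $\mathsf{tt}\equiv_\Xi\mathsf{ff}$. So (2) follows from Lemma 2.1(3). For (3), Lemma 2.1(4) gives $\lambda y.\mathsf{tt}\equiv_\Xi\lambda y.\mathsf{ff}$, and we apply both sides to the variable. ∎

**Example 2.1.** With $\bot$, a path can be dead although its context is consistent and it decides only pairwise unequal terms. Take $F:(\neg p\supset\mathbb B)\supset\mathbb B$ and $G:(p\supset\mathbb B)\supset\mathbb B$. Let $\Xi$ give different outcomes to $F(\lambda\pi.\mathsf{tt})$ and $F(\lambda\pi.\mathsf{ff})$, and also to $G(\lambda z.\mathsf{tt})$ and $G(\lambda z.\mathsf{ff})$.

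The path $(\Xi,\,z:p,\,\pi:\neg p)$ is dead. So the two arguments of $F$ are equivalent over $(\Xi,\,z:p)$, which is therefore dead. Hence the two arguments of $G$ are equivalent over $\Xi$, and $\Xi$ is dead.

## 3 A tree of gates

Fix $n\ge1$ and distinct atoms $e_0,\dots,e_n$, $p_i^b$ and $c_i^{bj}$, where $1\le i\le n$ and $b,j\in\{0,1\}$. The *locks* $P_i^b$ are the atoms $p_i^b$ in Section 4.1, and their negations in Section 4.2. The *gates* are the hypotheses
$$\begin{aligned}
d_i&:e_i&&(0\le i\le n),\\
F_i^b&:(P_i^b\supset e_i)\supset c_i^{b0}\vee c_i^{b1}&&(1\le i\le n,\ b\in\{0,1\}),\\
h_i&:c_i^{00}\supset c_i^{01}\supset c_i^{10}\supset c_i^{11}\supset e_{i-1}\supset e_{i-1}&&(1\le i\le n).
\end{aligned}$$

The context $\Delta$ consists of the gates and some further hypotheses, called the *base*. The base contains a hypothesis $k:A_1\supset\dots\supset A_r\supset e_n$. Apart from this final $e_n$, it has no occurrence of any $e_i$ or $c_i^{bj}$.

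We study the sequent $\Delta\vdash e_0$, which $d_0$ always inhabits. The idea is that applying $h_i$ requires both outcomes of $F_i^0$ and both outcomes of $F_i^1$. So level $i-1$ acquires a second proof only if level $i$ has one under each of its two locks.

### 3.1 Obtaining infinitely many classes

For $M\ge1$, call an interpretation of $\Delta$ *$M$-standard* if:

- all locks and all $c_i^{bj}$ denote a singleton $\{*\}$;
- each $e_i$ denotes $\{0,\dots,M\}$, and $d_i$ denotes $0$;
- $h_i$ maps its last argument $z$ to $\min(z+1,M)$;
- $F_i^b(\varphi)$ is $\mathsf{in}_0*$ if $\varphi(*)=0$, and $\mathsf{in}_1*$ otherwise.

**Lemma 3.1.** Suppose that for each $w\in\{0,1\}^n$ there is a term
$$\Delta,\ \pi_1:P_1^{w_1},\dots,\pi_n:P_n^{w_n}\vdash t_w:e_n ,$$
and that for each $M\ge1$ some $M$-standard interpretation gives all $t_w$ the value $1$. Then $N(\Delta\vdash e_0)=\infty$.

*Proof.* We define $t_w$ for shorter words by downward induction. For $|w|=i-1$, it has type $e_{i-1}$ and may use $\pi_1,\dots,\pi_{i-1}$. It analyses the four terms
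$$F_i^b(\lambda\pi_i.d_i)\quad\text{and}\quad F_i^b(\lambda\pi_i.t_{wb})\qquad(b=0,1).$$
In the branch where their outcomes are respectively $\mathsf{in}_0y^{b0}$ and $\mathsf{in}_1y^{b1}$, for both $b$, it returns $h_i\,y^{00}y^{01}y^{10}y^{11}d_{i-1}$. In all other branches it returns $d_{i-1}$.

In the given interpretations, induction shows that the first branch is taken and $t_w$ denotes $1$. In the term for the empty word, apply $h_1\,y^{00}y^{01}y^{10}y^{11}$ exactly $j$ times instead of once. The result denotes $\min(j,M)$. As $M$ is arbitrary, these terms are pairwise unequal. ∎

### 3.2 Obtaining only one class

Below we extend paths by variables that the terms under study may not use. We therefore keep track of the variables that they may use.

**Definition 3.1.** Let $\Pi$ be a set of variables declared in $\Xi$ whose types are locks. A variable is *available* from $\Pi$ if it belongs to $\Delta$ or $\Pi$, or is bound by a decision on a neutral whose free variables are all available. A *$\Pi$-term* (resp. *$\Pi$-value*) is a normal term (resp. value) whose free variables are all available.

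A $\Pi$-term over $\Xi$ remains one over every extension. By induction along the path, the type of an available variable bound by a decision is either some $c_i^{bj}$ or a subformula of the base not containing $e_n$. Hence:

- a $\Pi$-value of type $e_n$ is $d_n$ or has the form $k\,v_1\cdots v_r$;
- a $\Pi$-value of type $e_{i-1}$, for $1\le i\le n$, is $d_{i-1}$ or has the form $h_i\,v_1\cdots v_5$;
- a $\Pi$-value of type $c_i^{bj}$ is a variable $y$ bound by a decision $F_i^b(\lambda\pi.t)\triangleright\mathsf{in}_j\,y$, where $\lambda\pi.t$ is a $\Pi$-value.

**Definition 3.2.** Level $i$ is *quiet* at $(\Xi;\Pi)$ if, over every live extension of $\Xi$, the only $\Pi$-value of type $e_i$ is the variable $d_i$.

Quietness passes to extensions of $\Xi$.

**Lemma 3.2.**

1. If level $i$ is quiet at $(\Xi;\Pi)$, then $t\equiv_\Xi d_i$ for every $\Pi$-term $t:e_i$ over $\Xi$.
2. If every live extension of $\Xi$ has a live extension $\Xi'$ with level $i$ quiet at $(\Xi';\Pi)$, then level $i$ is quiet at $(\Xi;\Pi)$.
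3. Let $i\ge1$ and $b\in\{0,1\}$. Suppose that level $i$ is quiet at $(\Xi',\pi:P_i^b;\ \Pi\cup\{\pi\})$ for every extension $\Xi'$ of $\Xi$. Then level $i-1$ is quiet at $(\Xi;\Pi)$.

*Proof.* (1) We use induction on $t$, for all $\Xi$. There is nothing to prove if $\Xi$ is dead, which covers $t=\mathsf{abort}(\nu)$. If $\Xi$ is live and $t$ is a value, then $t$ is $d_i$.

Let $t=\mathsf{case}(\nu;y_0.t_0;y_1.t_1)$. Over $(\Xi,\,\nu\triangleright\mathsf{in}_by_b)$, the variable $y_b$ is available, so $t_b$ is a $\Pi$-term. There $t\equiv t_b\equiv d_i$, by Lemma 2.1(2) and the induction hypothesis. Lemma 2.1(3) concludes.

(2) A $\Pi$-value other than $d_i$ over a live extension would persist to the corresponding $\Xi'$.

(3) Suppose that $h_i\,v_1\cdots v_5$ is a $\Pi$-value over an extension $\Xi'$. Its arguments of types $c_i^{b0}$ and $c_i^{b1}$ come from decisions
$$F_i^b(\lambda\pi.t)\triangleright\mathsf{in}_0y\qquad\text{and}\qquad F_i^b(\lambda\pi.t')\triangleright\mathsf{in}_1y'$$
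of $\Xi'$. Here $t$ and $t'$ are $(\Pi\cup\{\pi\})$-terms over $(\Xi',\pi:P_i^b)$. By (1), both are equivalent to $d_i$ there. Lemma 2.1 gives $\lambda\pi.t\equiv_{\Xi'}\lambda\pi.t'$, and then $\mathsf{in}_0y\equiv_{\Xi'}\mathsf{in}_1y'$. So $\Xi'$ is dead. ∎

Every normal inhabitant of $\Delta\vdash e_0$ is an $\emptyset$-term over the empty path $\varepsilon$. Thus $N(\Delta\vdash e_0)=1$ whenever level $0$ is quiet at $(\varepsilon;\emptyset)$.

## 4 The two lower bounds

### 4.1 The number of copies of a hypothesis

Take $P_i^b:=p_i^b$. Let $\sigma_{n,m}$ be $\Delta\vdash e_0$ for the following base, where $a_0,\dots,a_n$ are fresh atoms:
$$x_1:a_0,\dots,x_m:a_0,\qquad s_i:a_{i-1}\supset(p_i^0\supset a_i)\vee(p_i^1\supset a_i)\quad(1\le i\le n),\qquad k:a_n\supset e_n .$$
Apart from the $x_j$, this sequent has size $O(n)$. The hypotheses $s_i$ route each copy of $a_0$ to a single leaf of the tree, and every leaf needs a copy.

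**Theorem 4.1 (Exponentially many copies).** $N(\sigma_{n,m})=1$ if $m<2^n$, and $N(\sigma_{n,m})=\infty$ if $m\ge2^n$.

*Proof.* **Case $m\ge2^n$.** Index $2^n$ of the copies as $x_w$, for $w\in\{0,1\}^n$. The term $t_w$ analyses $s_1x_w$, expecting the outcome $\mathsf{in}_{w_1}f_1$. It then analyses $s_2(f_1\pi_1)$, expecting $\mathsf{in}_{w_2}f_2$, and so on. It finally returns $k(f_n\pi_n)$, and it returns $d_n$ on any unexpected outcome.

Interpret $a_i$ as $\{0,1\}^{n-i}$, each $x_w$ as $w$, the other copies arbitrarily, and $k$ as the constant $1$. Let $s_i$ map the word $bw'$ to $\mathsf{in}_b$ of the constant function with value $w'$. Every $t_w$ denotes $1$, so Lemma 3.1 applies.

**Case $m<2^n$.** Let $\Pi=\{\pi_1,\dots,\pi_i\}$ be declared in $\Xi$, with each $\pi_l$ of type $p_l^0$ or $p_l^1$. A set $\mathcal A$ of terms of type $a_i$ over $\Xi$ is a *cover* at $(\Xi;\Pi)$ if, over every live extension, every $\Pi$-value of type $a_i$ is equivalent to a member of $\mathcal A$.

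*Claim.* If there is a cover with fewer than $2^{n-i}$ members, then level $i$ is quiet at $(\Xi;\Pi)$.

The theorem follows from the case $i=0$, since $\{x_1,\dots,x_m\}$ is a cover at $(\varepsilon;\emptyset)$. We prove the claim by downward induction. For $i=n$ the cover is empty, so no live extension has a $\Pi$-value $k\,v$.

Assume the claim for $i$. Let $\Pi=\{\pi_1,\dots,\pi_{i-1}\}$, and let $\mathcal A$ be a cover at $(\Xi;\Pi)$ with $|\mathcal A|<2^{n-i+1}$. It remains a cover at extensions of $\Xi$. By Lemmas 2.2(2) and 3.2(2), we may therefore assume that $\Xi$ contains a decision
$$s_i\,\alpha\ \triangleright\ \mathsf{in}_{b(\alpha)}\,f_\alpha$$
for each $\alpha\in\mathcal A$. Choose $b$ such that fewer than $2^{n-i}$ members satisfy $b(\alpha)=b$. For any extension $\Xi'$ of $\Xi$, we show that
$$\mathcal A':=\{f_\alpha\,\pi\mid b(\alpha)=b\}$$
is a cover at $(\Xi',\pi:p_i^b;\ \Pi')$, where $\Pi'=\Pi\cup\{\pi\}$.

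Work over a live extension of that path. The only $\Pi'$-value of type $p_i^0$ or $p_i^1$ is $\pi$. So a $\Pi'$-value of type $a_i$ has the form $f\,\pi$, where $f$ is bound by a decision $s_i\,v\triangleright\mathsf{in}_bf$ and $v$ is a $\Pi'$-value of type $a_{i-1}$. Repeating this description down to $a_0$ shows that $v$ is obtained from some $x_j$ using only $s_1,\dots,s_{i-1}$ and $\pi_1,\dots,\pi_{i-1}$. Thus $v$ is a $\Pi$-value, and $v\equiv\alpha$ for some $\alpha\in\mathcal A$.

It follows that $\mathsf{in}_bf\equiv\mathsf{in}_{b(\alpha)}f_\alpha$. Since the path is live, Lemma 2.2(1) gives $b(\alpha)=b$ and $f\equiv f_\alpha$. So $\mathcal A'$ is a cover. The induction hypothesis and Lemma 3.2(3) now make level $i-1$ quiet at $(\Xi;\Pi)$. ∎

Suppose that discarding all but $c$ copies of each hypothesis preserves uniqueness, or finiteness, for all sequents whose distinct formulas have total size at most $s$. The theorem forces $c\ge2^{\Omega(s)}$. The same phenomenon occurs without repeated hypotheses.

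**Corollary 4.1.** Add $x:a_0$ and $f:a_0\supset a_0$ to $\sigma_{n,0}$. The resulting sequent has size $O(n)$ and infinitely many classes. Every normal inhabitant unequal to $d_0$ contains a subterm $f^j x$ with $j\ge2^n-1$.

*Proof.* In the first case of the proof above, interpret $f$ as a cyclic permutation of $\{0,1\}^n$ and use the terms $f^jx$ for the $x_w$. This gives infinitely many classes.

In a normal inhabitant, $f$ and $x$ occur only in subterms $f^jx$. If always $j\le2^n-2$, the inhabitant is a substitution instance of an inhabitant of $\sigma_{n,2^n-1}$, and so equals $d_0$. ∎

### 4.2 The complexity of uniqueness and finiteness

A *dependency quantified Boolean formula* is an expression
$$\Phi=\forall x_1\dots x_n\ \exists y_1(D_1)\dots\exists y_\ell(D_\ell).\ C_1\wedge\dots\wedge C_r ,$$
where $n\ge1$ and $D_j\subseteq\{1,\dots,n\}$. Each clause is a nonempty disjunction of literals $[x_i=b]$ and $[y_j=b]$. The formula is *true* if there are functions $Y_j:\{0,1\}^{D_j}\to\{0,1\}$ such that, for every $w\in\{0,1\}^n$, all clauses hold under $x_i:=w_i$ and $y_j:=Y_j(w|_{D_j})$.

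Truth is NEXPTIME-complete [8]. Requiring clausal form loses nothing, since subformulas can be named by existential variables that depend on all the $x_i$.

Take $P_i^b:=\neg p_i^b$ and fresh atoms $q_j^b$. For a clause $C$, let $\widehat C$ be the disjunction obtained by replacing $[x_i=b]$ with $P_i^b$ and $[y_j=b]$ with $q_j^b$. Let $\sigma_\Phi$ be $\Delta\vdash e_0$ for the base
$$\begin{aligned}
g_j&:(P_{i_1}^0\vee P_{i_1}^1)\supset\dots\supset(P_{i_h}^0\vee P_{i_h}^1)\supset q_j^0\vee q_j^1\qquad(D_j=\{i_1<\dots<i_h\}),\\
k&:\widehat C_1\supset\dots\supset\widehat C_r\supset e_n .
\end{aligned}$$

A lock now has at most one proof. Hence two leaves that agree on the bits in $D_j$ pass equal arguments to $g_j$, even though their lock variables have different binders. This makes $g_j$ behave as a single table shared by the whole tree.

**Theorem 4.2 (Hardness).** $N(\sigma_\Phi)=\infty$ if $\Phi$ is true, and $N(\sigma_\Phi)=1$ if $\Phi$ is false. Hence "$N(\sigma)=1$" and "$N(\sigma)$ is finite" are coNEXPTIME-hard under polynomial-time reductions, already for sequents built with $\supset$ and $\vee$ from atoms and negated atoms.

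*Proof.* The sequent $\sigma_\Phi$ is computable in polynomial time, so it suffices to prove the first sentence.

**Case $\Phi$ true.** Let the $Y_j$ witness this. Interpret each $p_i^b$ as the empty set, so that each lock is a singleton, and each $q_j^b$ as a singleton. The arguments and the result of $g_j$ are then bits. Interpret $g_j$ as $Y_j$ and $k$ as the constant $1$.

The term $t_w$ analyses $g_j\,(\mathsf{in}_{w_i}\pi_i)_{i\in D_j}$ for all $j$. Consider the branch where the outcomes are the bits $Y_j(w|_{D_j})$. Every clause has a true literal, whose formula is the type of some $\pi_i$ or of a variable just bound. In this branch, $t_w$ injects these variables into the $\widehat C_l$ and applies $k$. In the others it returns $d_n$. It denotes $1$, so Lemma 3.1 applies.

**Case $\Phi$ false.** We first extract candidate functions $Y_j$ from a path. Call a live path $\Xi$ *complete* if the following hold.

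- Each lock $P_i^b$ is *present* or *excluded*. It is present if $\Xi$ declares a variable of that type; we fix one and call it $z_i^b$. It is excluded if every extension binding a variable of that type is dead.
- For each $j$ and each $u\in\{0,1\}^{D_j}$ whose locks $P_i^{u_i}$ are all present, $\Xi$ decides the term $g_j\,(\mathsf{in}_{u_i}z_i^{u_i})_{i\in D_j}$.

Every live path has a complete extension. Indeed, go through the locks and declare each one if the path stays live. A lock that cannot be declared is excluded, by Lemma 2.2(3). Then make the finitely many decisions, using Lemma 2.2(2).

By Lemma 3.2(2), it suffices to show that level $0$ is quiet at $(\Xi;\emptyset)$ for each complete $\Xi$. Fix such a path. Let $Y_j(u)$ be the outcome that $\Xi$ records for $u$, or $0$ if a required lock is excluded. Since $\Phi$ is false, some $w\in\{0,1\}^n$ falsifies some clause $C$ under these functions.

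*Claim.* Let $\Xi'$ extend $\Xi$, and let $\Pi=\{\pi_1,\dots,\pi_i\}$ be declared in $\Xi'$ with $\pi_l:P_l^{w_l}$. Then level $i$ is quiet at $(\Xi';\Pi)$.

The case $i=0$ is what we need, and Lemma 3.2(3), with $b=w_i$, gives the step from $i$ to $i-1$. It remains to treat $i=n$. Work over a live extension of $\Xi'$. It binds a variable of each type $P_l^{w_l}$, so all these locks are present in $\Xi$.

First, there is no $\Pi$-value of any type $P_l^{1-w_l}$. To see this, take the classical valuation that makes $p_1^{w_1},\dots,p_n^{w_n}$ false and all other atoms true. It satisfies $\Delta$ and the locks of $\Pi$. It also satisfies the types of the other available variables, which are atoms $c_l^{bj}$ or $q_j^b$. But it falsifies $P_l^{1-w_l}$.

Second, there is no $\Pi$-value of type $q_j^b$ with $b\ne Y_j(w|_{D_j})$. Such a value would be a variable $y$ bound by a decision
$$g_j\,(v_l)_{l\in D_j}\ \triangleright\ \mathsf{in}_b\,y ,$$
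where the $v_l$ are $\Pi$-values. By the first observation, $v_l=\mathsf{in}_{w_l}v_l'$ with $v'_l:P_l^{w_l}$. This type is a negation, so $v_l'=_{\beta\eta}z_l^{w_l}$. The decided term is therefore equal to one for which $\Xi$ records the outcome $Y_j(w|_{D_j})\neq b$. By Lemmas 2.1(2) and 2.2(1), the path would be dead.

All literals of $C$ are false, so the two observations leave no $\Pi$-value of type $\widehat C$. Hence there is no $\Pi$-value $k\,v_1\cdots v_r$, and level $n$ is quiet. ∎

## 5 Applications to embeddings into $\mathsf{LJP}$

We use the following features of the rules of $\mathsf{LJP}$ [5, Section 2]. They have the subformula property and admit weakening and contraction. Each sequent is the conclusion of finitely many rule instances, up to the names of bound variables. Contexts only grow along a branch. Finally, only linearly many inferences occur on a branch without meeting an *R-stable* sequent $\Gamma\vdash R$, where $R$ is a positive formula or a negative atom.

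The next lemma is a routine adaptation of the arguments of Ben-Yelles [4] and Hirokawa [7] for implication.

**Lemma 5.1.** Finiteness of the set of inhabitants of an $\mathsf{LJP}$ sequent is invariant under inessential extension, and is decidable in polynomial space.

*Proof.* A sequent has infinitely many inhabitants iff some inhabitant has, on one branch, two R-stable sequents $\Gamma\vdash R$ and $\Gamma'\vdash R$ with the same $R$. Without such a repetition, heights are bounded and there are finitely many inhabitants. With one, replace the upper subderivation by a weakening of the lower one. This gives a larger inhabitant that again has a repetition. By weakening and contraction, the criterion depends on the context only through its set of formulas.

On a branch of a smallest inhabitant, no R-stable sequent recurs with the same set of context formulas. Its height is therefore polynomial, and inhabitation is decidable in alternating polynomial time, hence in PSPACE.

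To test the criterion, guess the branch one inference at a time. Store only the current sequent, with its context as a set, and one formula $R$. Check that all side premises and the last sequent are inhabited. Savitch's theorem concludes. ∎

Call a map $T$ from intuitionistic sequents to $\mathsf{LJP}$ sequents *separating* if $T(\sigma)$ has finitely many inhabitants whenever $N(\sigma)=1$, and infinitely many whenever $N(\sigma)=\infty$. If a proof system has exactly one inhabitant in each $\beta\eta$-class, every full embedding of it into $\mathsf{LJP}$ is separating.

**Corollary 5.1.**

1. No separating map preserves inessential extensions, even on sequents without $\bot$.
2. No separating map on sequents with $\bot$ is computable in polynomial time, unless PSPACE = NEXPTIME.

*Proof.* (1) The sequent $\sigma_{1,2}$ is an inessential extension of $\sigma_{1,1}$. Apply Theorem 4.1 and Lemma 5.1.

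(2) By Theorem 4.2 and Lemma 5.1, such a map would decide the truth of $\Phi$ in polynomial space. ∎

The negative and positive translations of [5] treat hypotheses one at a time, so they preserve inessential extensions. They also run in polynomial time. An embedding of a canonical system must give up the first property and, unless PSPACE = NEXPTIME, the second.

## 6 Final remarks

**On the contribution.** Counting focused proofs and counting their $\beta\eta$-classes behave differently. Finiteness of the former ignores multiplicities and is in PSPACE. Finiteness of the latter can depend on exponentially large multiplicities and, with $\bot$, is coNEXPTIME-hard. Theorems 4.1 and 4.2 concern the problems themselves, so they apply to any method of proof search.

**Discussion.** All our equalities were derived from the $\beta\eta$-rules, and all our inequalities were witnessed in finite sets. Both theorems therefore hold for every equivalence between $\beta\eta$-equality and equality in all finite interpretations. In Theorem 4.2, absurdity serves only to provide locks that have at most one proof and do not follow from one another.

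**On related work.** Wells and Yakobowski [15] count cut-free proofs with disjunction, rather than their classes. Normal forms for strong sums are studied in [2, 3] and have recently been used to avoid duplicates in program synthesis [12]. Scherer [10] treats equality of two given terms in the presence of the empty type.

The type of $g_j$ resembles the rendering of a dependence atom by an implication, due to Abramsky and Väänänen [1]. Virtema [14] used dependency quantified Boolean formulas to prove NEXPTIME-hardness of validity in propositional dependence logic. In our setting all the sequents are trivially provable, and the dependencies act only on the equality of their proofs.

**On future work.** We have proved no upper bound for uniqueness or finiteness modulo $\beta\eta$. In particular, we leave open whether these problems belong to coNEXPTIME for the full language with $\bot$.

## References

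[1] S. Abramsky and J. Väänänen. From IF to BI. *Synthese* 167, 2009.

[2] T. Altenkirch, P. Dybjer, M. Hofmann and P. Scott. Normalization by evaluation for typed lambda calculus with coproducts. *LICS*, 2001.

[3] V. Balat, R. Di Cosmo and M. Fiore. Extensional normalisation and type-directed partial evaluation for typed lambda calculus with sums. *POPL*, 2004.

[4] C.-B. Ben-Yelles. *Type-assignment in the lambda-calculus: syntax and semantics*. PhD thesis, University College of Swansea, 1979.

[5] J. Espírito Santo, R. Matthes and L. Pinto. Coinductive proof search for polarized logic with applications to full intuitionistic propositional logic. arXiv preprint, 2020; version of December 4, 2025.

[6] M. Fiore and A. Simpson. Lambda definability with sums via Grothendieck logical relations. *TLCA*, 1999.

[7] S. Hirokawa. Infiniteness of proof($\alpha$) is polynomial-space complete. *Theoretical Computer Science* 206, 1998.

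[8] G. Peterson, J. Reif and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications* 41, 2001.

[9] G. Scherer. 2-or-more approximation for intuitionistic logic. HAL preprint, 2014.

[10] G. Scherer. Deciding equivalence with sums and the empty type. *POPL*, 2017. arXiv:1610.01213.

[11] G. Scherer and D. Rémy. Which simple types have a unique inhabitant? *ICFP*, pages 243–255, 2015.

[12] Z. Shepherd, O. Kammar and E. Polgreen. NSynC: Normalised synthesis of computation. arXiv:2606.30703, 2026.

[13] R. Statman. Intuitionistic propositional logic is polynomial-space complete. *Theoretical Computer Science* 9, 1979.

[14] J. Virtema. Complexity of validity for propositional dependence logics. *Information and Computation* 253, 2017.

[15] J. B. Wells and B. Yakobowski. Graph-based proof counting and enumeration with applications for program fragment synthesis. *LOPSTR*, 2004.
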